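\documentclass[fleqn,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{geometry}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{alg}{Algorithm}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\true}{\mathbf{1}}
\newcommand{\K}{\mathbb{K}}
\DeclareMathOperator{\In}{in}
\DeclareMathOperator{\Out}{out}

\title{A Comparison Principle for Entry, Exit, and Technological Progress in Markov-Perfect Duopoly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the existence and uniqueness theorems for the duopoly game of Abbring, Campbell, and Yang (2026). It maintains their assumptions, which include monotone profits and entry costs, monotone technological progress, and continuously distributed cost shocks. The theorems state that their algorithm computes a natural Markov-perfect equilibrium and that, if entry costs are strictly positive, every natural equilibrium almost surely equals it. Both follow from one inequality, which compares two systems of values at two market structures. The same inequality confirms their conjecture that these equilibria converge to the algorithm's output for free entry as entry costs vanish.
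\end{abstract}

\section{Introduction}

This paper revisits the dynamic duopoly game of \citet*{acy26}, henceforth ACY. Its firms pay to enter, improve their technologies at random, and may exit for good. A symmetric Markov-perfect equilibrium is \emph{natural} if a technological leader stays for sure whenever its follower might stay. ACY prove that their algorithm, Fake Backward Induction, computes such an equilibrium. They also prove that it is essentially unique when entry costs are strictly positive. I prove both theorems under the same assumptions, for any finite number of technology types.

The proof rests on a single statement: a firm in one equilibrium is worth no more than a weakly better firm with a weakly worse rival in any other equilibrium. Its proof uses only two properties of equilibrium values, and the algorithm's output has both by construction. Comparing that output with itself therefore gives the inequalities needed for existence. Comparing it with an arbitrary equilibrium at the same market structure gives uniqueness. The joint statement suits induction because it also applies to the two firms' \emph{rivals}, and so orders their entry and exit decisions.

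ACY establish monotonicity and uniqueness separately. With two technology types, their argument takes six steps and six lemmas. Two of the lemmas order the computed values by finding invariant sets for the algorithm's operators. Three order equilibrium values by constructing deviations that run until a stopping time, and one of these couples two subgames so that a deviating firm can simulate the other's history. For general types, they order the computed values and then run a recursion over types, which uses such a coupling, for an arbitrary equilibrium.\footnote{The general proofs are in ACY's Online Supplement. I have seen neither that supplement nor the proofs in the 2010 working paper cited below. My account relies on ACY's main text and appendix.} Here, one induction that looks one period ahead replaces all of these arguments. It needs no stopping times, simulated histories, or invariant sets of functions.

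The game, the algorithm, and Theorems \ref{th:existence} and \ref{th:uniqueness} are ACY's. \citet*{acy10} give an earlier version, and the refinement goes back to \citet{cabral93}. I also borrow two of ACY's ideas. One is to work downward from the best technology. The other, which they adapt from the homogeneous-firm analysis of \citet*{acty18}, is that identical firms earn zero whenever they might exit. The estimate $\delta\leq\beta\delta$ that closes my induction is the usual one from discounted dynamic programming \citep{shapley53,blackwell65}. Bounding the extreme payoffs of different equilibria by each other recalls \citet{ss84}, and evaluating two solutions at two points is standard in comparison principles for differential equations \citep*{cil92}. \citet{bj26} obtain uniqueness in continuous-time games from parameter restrictions that make the whole equilibrium system a contraction. Like ACY's, the argument here allows every discount factor below one.

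Section \ref{sec:game} restates the game. Section \ref{sec:comparison} motivates the comparison principle with a special case and then states it in general. Section \ref{sec:theorems} derives ACY's two theorems from it, Section \ref{sec:limit} applies it to their conjecture on vanishing entry costs, and Section \ref{sec:conclusion} concludes. The two lemmas are proved in the Appendix.

\section{The Duopoly Game}\label{sec:game}

Time is discrete, and at most two firms are active. A firm has a type $k\in\K=\{1,\ldots,\check k\}$. Its rival has a type $x\in\K_0=\{0\}\cup\K$, where $x=0$ means that there is no rival. Each period has four stages.
\begin{enumerate}
\item The exogenous state $y\in\mathcal Y$ is drawn. Survivors' types move according to the transition matrix $\Pi$, independently of each other and of the exogenous state.
\item Each active firm earns $\pi(k,x,y)\geq0$.
\item Short-lived potential entrants decide one at a time until the market has two firms or one of them declines. Declining pays zero. Entering against $x\in\K_0$ costs $\varphi(x,y)$ and confers type $1$.
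\item The active firms simultaneously choose between exiting permanently, which pays zero, and paying $\kappa(y)\geq0$ to survive. They may randomize independently.
\end{enumerate}
Firms discount with $\beta\in[0,1)$. All functions are measurable. The following are ACY's assumptions, with their numbering, and they are maintained throughout.

\begin{assumption}[Profits]\label{as:profit}
The profit $\pi(k,x,y)$ is nondecreasing in $k$, nonincreasing in $x$, and at most $\check\pi<\infty$.
\end{assumption}
\begin{assumption}[Entry Costs]\label{as:entry}
The cost $\varphi(x,y)$ is nonnegative and nondecreasing in $x$.
\end{assumption}
\begin{assumption}[Ordered Transitions]\label{as:order}
For $k<\check k$, row $k+1$ of $\Pi$ weakly first-order stochastically dominates row $k$.
\end{assumption}
\begin{assumption}[No Regress]\label{as:regress}
If $j<k$, then $\Pi_{kj}=0$.
\end{assumption}
\begin{assumption}[Transitory Shocks]\label{as:indep}
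The exogenous state is $Y_t=(C_t,Z_t)\in\mathcal C\times\mathcal Z=\mathcal Y$, where $\{C_t\}$ is Markov and $\{Z_t\}$ is i.i.d.\ and independent of $\{C_t\}$.
\end{assumption}
\begin{assumption}[No Atoms]\label{as:atoms}
For each $c$ and $x$, the distributions of $\kappa(c,Z)$ and $\kappa(c,Z)+\varphi(x,(c,Z))$ are atomless.
\end{assumption}
\begin{assumption}[Finiteness]\label{as:finite}
The set $\mathcal C$ is finite.
\end{assumption}

I write $c$ for the first component of $y$, $[s]^+$ for $\max\{0,s\}$, and $\true\{\cdot\}$ for an indicator. Primes mark next period's variables, with $X'=0$ if $x=0$. A statement holds for \emph{almost every} $y$ if, for each $c$, it holds at $(c,Z)$ with probability one. By Assumption \ref{as:indep}, it then holds at $Y'$ with probability one from any current state.

A Markov strategy consists of an entry rule $a_E(x,y)\in\{0,1\}$ and a survival probability $a_S(k,x,y)\in[0,1]$. When all firms use it, $v_E(k,x,y)$ is a firm's value just after the entry stage and $v_S(k,x,c)$ is its value just after the survival stage. With the convention $a_S(0,k,y)=0$, the gain from surviving is
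\begin{equation}\label{eq:g}
g(k,x,y)=a_S(x,k,y)v_S(k,x,c)+\bigl(1-a_S(x,k,y)\bigr)v_S(k,0,c)-\kappa(y).
\end{equation}
In a symmetric Markov-perfect equilibrium, the values lie in $[0,\beta\check\pi/(1-\beta)]$ and satisfy
\begin{align}
&v_S(k,x,c)=\beta\,\mathbb E\Bigl[\pi(K',X',Y')+v_E\bigl(K',\max\{X',a_E(K',Y')\},Y'\bigr)\Bigm|k,x,c\Bigr],\label{eq:vS}\\
&v_E(k,x,y)=a_S(k,x,y)\,g(k,x,y)=[g(k,x,y)]^+,\label{eq:vE}\\
&a_E(x,y)\in\arg\max_{a\in\{0,1\}}a\Bigl(v_E\bigl(1,\max\{x,a_E(1,y)\},y\bigr)-\varphi(x,y)\Bigr).\label{eq:aE}
\end{align}
These are ACY's equations (1)--(4). The maxima inside $v_E$ say that entry can put a type $1$ rival in an empty position and leaves an occupied position unchanged.

Conversely, let a strategy and bounded functions $(v_E,v_S)$ satisfy \eqref{eq:vS}--\eqref{eq:aE}. The standard verification argument shows that the strategy forms a Markov-perfect equilibrium with these values. Take an active firm whose present and future rivals follow the strategy, and iterate \eqref{eq:vS} and \eqref{eq:vE} for $n$ periods. However the firm behaves, $v_E$ is at least its expected discounted payoff over these periods plus $\beta^n$ times the expectation of $v_E$ at their end (zero after exit). Equality holds if it follows the strategy. As $n\to\infty$, the last term vanishes. Expected discounted profits and costs each converge monotonically, the profits to a finite limit. So the strategy is optimal for an active firm and has values $(v_E,v_S)$, and \eqref{eq:aE} makes it optimal for a potential entrant.

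\begin{definition}
A symmetric Markov-perfect equilibrium is \emph{natural} if $a_S(h,l,y)=1$ whenever $1\leq l<h$ and $a_S(l,h,y)>0$.
\end{definition}

From here on, every equilibrium is understood to be natural.

\section{Comparing Values across Market Structures}\label{sec:comparison}

The idea is easiest to see with one technology type. Let $u=(u_E,u_S)$ and $v=(v_E,v_S)$ be the values of two equilibria. Let $\delta\geq0$ be the smallest number such that $u_E(1,1,y)\leq v_E(1,x,y)+\delta$ for all $y$ and both $x\in\{0,1\}$. Then \eqref{eq:vS} gives $u_S(1,1,c)\leq v_S(1,x,c)+\beta\delta$ for both $x$. A duopolist with a positive value survives for sure, and so does its identical rival. Hence
\begin{align*}
u_E(1,1,y)&\leq[u_S(1,1,c)-\kappa(y)]^+\\
&\leq\bigl[\min\{v_S(1,1,c),v_S(1,0,c)\}-\kappa(y)\bigr]^++\beta\delta\;\leq\; v_E(1,x,y)+\beta\delta.
\end{align*}
So $\delta\leq\beta\delta$, and $\delta=0$. With $x=0$, this says that monopoly is worth at least as much as duopoly. With $x=1$, it says that all equilibria have the same duopoly value.

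With several types, a firm's value also depends on when weaker rivals come and go. These decisions can be read off the rivals' own values. For any pair of functions $v=(v_E,v_S)$, define
\begin{align*}
\In_v(k,x,y)&=\max\bigl\{x,\;\true\{v_E(1,k,y)>\varphi(k,y)\}\bigr\},\\
\Out_v(k,x,y)&=\begin{cases}0&\text{if }0<x<k\text{ and }v_E(x,k,y)\leq0,\\ x&\text{otherwise.}\end{cases}
\end{align*}
The first map fills an empty position if entry is profitable. The second removes a strictly weaker rival that has nothing to gain from staying.

\begin{definition}
A pair of bounded functions $v=(v_E,v_S)$ is \emph{regular} if, for all $(k,x,c)$,
\begin{equation}\label{eq:R1}
v_S(k,x,c)=\beta\,\mathbb E\Bigl[\pi(K',X',Y')+v_E\bigl(K',\In_v(K',X',Y'),Y'\bigr)\Bigm|k,x,c\Bigr]
\end{equation}
and if, for all $(k,x)$ and almost every $y$, with $x^*=\Out_v(k,x,y)$,
\begin{equation}\label{eq:R2}
\bigl[\min\{v_S(k,x^*,c),v_S(k,0,c)\}-\kappa(y)\bigr]^+\leq v_E(k,x,y)\leq\bigl[v_S(k,x^*,c)-\kappa(y)\bigr]^+.
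\end{equation}
\end{definition}

The slack in \eqref{eq:R2} is what makes regularity easy to check. It lets an equilibrium qualify before anything is known about how its values are ordered.

\begin{lemma}[Comparison]\label{lem:comparison}
Let $u$ and $v$ be regular, and let $k\leq\tilde k$ and $x\geq\tilde x$. Then
\[
u_S(k,x,c)\leq v_S(\tilde k,\tilde x,c)\quad\text{and}\quad u_E(k,x,y)\leq v_E(\tilde k,\tilde x,y)
\]
for all $c$ and almost every $y$. In particular, $u_S=v_S$, and $u_E=v_E$ for almost every $y$.
\end{lemma}

The proof repeats the calculation above within a downward induction on the \emph{rank} $\max\{2\tilde k,2x+1\}$. Entry, exit, and technological progress never lower the rank. Whenever the rivals' decisions matter, the comparison of their values has a strictly higher rank and so is already in hand.

Given an equilibrium, call $y$ \emph{tie-free} if none of the numbers $v_S(k,x,c)$ equals $\kappa(y)$ or any of the numbers $\kappa(y)+\varphi(j,y)$, $j\in\K_0$. By Assumption \ref{as:atoms}, almost every $y$ is tie-free.

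\begin{lemma}\label{lem:regular}
If $\varphi$ is strictly positive, then the values of any equilibrium are regular. Moreover, for all tie-free $y$, all $h\in\K$, and $1\leq l<h$,
\begin{equation}\label{eq:rules}
a_S(l,h,y)=\true\{v_E(l,h,y)>0\}\quad\text{and}\quad a_E(h,y)=\true\{v_E(1,h,y)>\varphi(h,y)\}.
\end{equation}
\end{lemma}

\section{Equilibrium Existence and Uniqueness}\label{sec:theorems}

ACY's algorithm produces a candidate strategy $\alpha=(\alpha_E,\alpha_S)$ and candidate values $w=(w_E,w_S)$. Let $\gamma$ denote the gain \eqref{eq:g} with $(\alpha,w)$ in place of $(a,v)$. For the candidate, read \eqref{eq:vS}--\eqref{eq:aE} with the same substitution.

\begin{alg}[Fake Backward Induction]\label{alg:fbi}
First, for $h=\check k,\ldots,1$:
\begin{enumerate}
\item[(a)] For $l=h,\ldots,1$, solve \eqref{eq:vS} for $w_S(l,h,\cdot)$, with $w_E(l,h,y)=[w_S(l,h,c)-\kappa(y)]^+$.
\item[(b)] Set $\alpha_S(l,h,y)=\true\{w_S(l,h,c)>\kappa(y)\}$ for $1\leq l<h$, and set $\alpha_E(h,y)=\true\{w_E(1,h,y)>\varphi(h,y)\}$.
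\item[(c)] Solve \eqref{eq:vS} jointly for $w_S(h,x,\cdot)$, $0\leq x<h$, with $w_E(h,x,y)=[\gamma(h,x,y)]^+$.
\end{enumerate}
Second, set $\alpha_E(0,y)=\true\{w_E(1,\alpha_E(1,y),y)>\varphi(0,y)\}$. For each $h\in\K$, set $\alpha_S(h,x,y)=\true\{\gamma(h,x,y)>0\}$ for $0\leq x<h$, and
\begin{equation}\label{eq:mix}
\alpha_S(h,h,y)=\begin{cases}
1&\text{if }\kappa(y)<w_S(h,h,c),\\[2pt]
\dfrac{w_S(h,0,c)-\kappa(y)}{w_S(h,0,c)-w_S(h,h,c)}&\text{if }w_S(h,h,c)\leq\kappa(y)<w_S(h,0,c),\\[8pt]
0&\text{otherwise.}
\end{cases}
\end{equation}
\end{alg}

In (a) and (c), substituting the formula for $w_E$ into \eqref{eq:vS} gives a fixed-point equation for the unknown post-survival values. Since types never fall, every other value or rule in that equation has already been computed, either for a larger $h$ or earlier for the same $h$. The unknowns enter only through $[\cdot]^+$ and averages with known weights. The right-hand side is therefore a contraction of modulus $\beta$ in the supremum norm and has a unique fixed point. These contractions are ACY's operators $T_{lh}$ and $T_h$.

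The output is bounded and satisfies \eqref{eq:vS} everywhere. With the entry rule in (b), this is \eqref{eq:R1}. By (a) and (b), $\alpha_S(l,h,y)=\true\{w_E(l,h,y)>0\}$ for $l<h$. So the formulas in (a) and (c) both read
\begin{equation}\label{eq:wE}
w_E(k,x,y)=\bigl[w_S\bigl(k,\Out_w(k,x,y),c\bigr)-\kappa(y)\bigr]^+,
\end{equation}
which implies \eqref{eq:R2}. Hence \emph{$w$ is regular}, whether or not entry costs are positive.

\begin{theorem}[Existence]\label{th:existence}
Under Assumptions \ref{as:profit}--\ref{as:finite}, the strategy $\alpha$ from Algorithm \ref{alg:fbi} forms a natural Markov-perfect equilibrium, and $w$ gives its continuation values.
\end{theorem}

\begin{proof}
Conditions \eqref{eq:vS} and \eqref{eq:aE} hold by construction, as does \eqref{eq:vE} for $x<k$. For $x=k=h$, the three cases of \eqref{eq:mix} give, in order, $\gamma=w_E>0$, $\gamma=w_E=0$, and $\gamma\leq0=w_E$. So \eqref{eq:vE} holds there too.

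It remains to check naturality and \eqref{eq:vE} for a type $l$ firm with a rival of type $h>l$. If $\alpha_S(h,l,y)=1$, then naturality holds at $(l,h,y)$. Also $\gamma(l,h,y)=w_S(l,h,c)-\kappa(y)$, so (a) and (b) give \eqref{eq:vE}.

If instead $\alpha_S(h,l,y)=0$, then $\gamma(h,l,y)\leq0$. This and Lemma \ref{lem:comparison} with $u=v=w$ give
\[
w_S(l,h,c)\leq\min\{w_S(h,l,c),w_S(h,0,c)\}\leq\kappa(y).
\]
So $w_E(l,h,y)=0$ and $\alpha_S(l,h,y)=0$, as naturality requires. Each firm thus expects the other to exit, and Lemma \ref{lem:comparison} gives
\[
\gamma(l,h,y)=w_S(l,0,c)-\kappa(y)\leq w_S(h,0,c)-\kappa(y)=\gamma(h,l,y)\leq0.
\]
All three terms of \eqref{eq:vE} therefore equal zero.
\end{proof}

\begin{theorem}[Essential Uniqueness]\label{th:uniqueness}
Let Assumptions \ref{as:profit}--\ref{as:finite} hold, and let $\varphi(x,y)>0$ for all $(x,y)$. If $(a_E,a_S)$ is a natural Markov-perfect equilibrium with values $(v_E,v_S)$, then $v_S=w_S$ everywhere. Moreover, $v_E=w_E$, $a_S=\alpha_S$, and $a_E=\alpha_E$ for all types and almost every $y$.
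\end{theorem}

\begin{proof}
Both $v$ and $w$ are regular, the former by Lemma \ref{lem:regular}. So Lemma \ref{lem:comparison} gives the claims about values. For the rules, fix a tie-free $y$ at which $v_E=w_E$. By \eqref{eq:rules}, $a_E(h,y)=\alpha_E(h,y)$ for $h\in\K$ and $a_S(l,h,y)=\alpha_S(l,h,y)$ for $l<h$. Three decisions remain.

\emph{Survival against a weaker rival or none.} For $0\leq x<h$, we now have $g(h,x,y)=\gamma(h,x,y)=w_S(h,\Out_w(h,x,y),c)-\kappa(y)\neq0$. So \eqref{eq:vE} forces $a_S(h,x,y)=\alpha_S(h,x,y)$.

\emph{Entry into an empty market.} The entrant's post-entry value is $[w_S(1,\alpha_E(1,y),c)-\kappa(y)]^+$. At a tie-free $y$, this cannot equal the positive number $\varphi(0,y)$. So \eqref{eq:aE} forces $a_E(0,y)=\alpha_E(0,y)$.

\emph{Survival against an equal.} Let $q=a_S(h,h,y)$, so that $g=q\,w_S(h,h,c)+(1-q)w_S(h,0,c)-\kappa(y)$. By Lemma \ref{lem:comparison}, $w_S(h,h,c)\leq w_S(h,0,c)$. If $\kappa(y)$ is below both values, then $g>0$ and $q=1$. If it is above both, then $g<0$ and $q=0$. Otherwise it is strictly between them. Then $q=1$ gives $g<0$ and $q=0$ gives $g>0$, and both violate \eqref{eq:vE}. So $0<q<1$, and \eqref{eq:vE} requires $g=0$. In each case, $q$ is given by \eqref{eq:mix}.
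\end{proof}

\section{Vanishing Entry Costs}\label{sec:limit}

When entry is free, other equilibria may exist. ACY select the algorithm's, and they conjecture that it is the limit of equilibria with small positive entry costs. Lemma \ref{lem:comparison} also proves this.

\begin{theorem}[Vanishing Entry Costs]\label{th:limit}
Consider a sequence of games that satisfy Assumptions \ref{as:profit}--\ref{as:finite} and differ only in their entry costs $\varphi^n$, which are strictly positive and converge pointwise to zero. Let $a^n$ be a natural equilibrium of the $n$th game, with values $v^n$. Let $(\alpha,w)$ be the output of Algorithm \ref{alg:fbi} for $\varphi=0$. Then $v^n_S\to w_S$ everywhere, and $(v^n_E,a^n_E,a^n_S)\to(w_E,\alpha_E,\alpha_S)$ for almost every $y$.
\end{theorem}

\begin{proof}
By Theorem \ref{th:uniqueness}, we may take $(a^n,v^n)$ to be the algorithm's output for $\varphi^n$. The $v^n_S$ form a bounded sequence in a Euclidean space. Let $f_S$ be the limit of any convergent subsequence.

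The algorithm's formulas express its rules and post-entry values in terms of its post-survival values and the entry cost. Let $f_E$ be the post-entry value that they give at $(f_S,0)$. For $\varphi\geq0$, the inequality $[s]^+>\varphi$ is equivalent to $s>\varphi$. So every test in these formulas compares a post-survival value with $\kappa(y)$ or with some $\kappa(y)+\varphi(x,y)$. By Assumption \ref{as:atoms}, for almost every $y$ no $f_S(k,x,c)$ equals $\kappa(y)$. At such a $y$, each test eventually has the same outcome along the subsequence as at $(f_S,0)$. Hence $(v^n_E,a^n_E,a^n_S)$ converges there to what the formulas give at $(f_S,0)$.

By dominated convergence, $(f_E,f_S)$ satisfies \eqref{eq:R1} for $\varphi=0$. It satisfies \eqref{eq:wE} by construction, so it is regular, and Lemma \ref{lem:comparison} gives $f_S=w_S$. Thus the whole sequence $v^n_S$ converges to $w_S$, and the previous paragraph applies to the whole sequence.
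\end{proof}

\section{Conclusion}\label{sec:conclusion}

In ACY's game, the monotonicity of values and their uniqueness are two cases of one inequality. Its proof also shows where the restriction to two firms matters. The worst that entry can do to a monopolist is to give it one rival of the lowest type, and every duopolist already faces at least that. With room for three firms, a monopolist could attract two entrants that a strong rival would have deterred. ACY note that monotonicity can then fail, and the argument here does not extend to that case.

\appendix
\section*{Appendix: Proofs of the Lemmas in Section \ref{sec:comparison}}

\begin{proof}[Proof of Lemma \ref{lem:comparison}]
Restrict $y$ throughout to the set on which \eqref{eq:R2} holds for both $u$ and $v$ and all types. This set contains almost every $y$.

Call $(k,x;\tilde k,\tilde x)$ a \emph{comparison} if $k\leq\tilde k$ in $\K$ and $x\geq\tilde x$ in $\K_0$. Let $\mathcal P_r$ be the set of comparisons whose rank $\max\{2\tilde k,2x+1\}$ is at least $r$. Let $\delta_r$ be the smallest nonnegative number such that
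\[
u_E(k,x,y)\leq v_E(\tilde k,\tilde x,y)+\delta_r\quad\text{and}\quad v_E(k,x,y)\leq u_E(\tilde k,\tilde x,y)+\delta_r
\]
for all comparisons in $\mathcal P_r$ and all $y$. It is finite because $u$ and $v$ are bounded. For $r>2\check k+1$, the set $\mathcal P_r$ is empty and $\delta_r=0$. Assume that $\delta_{r+1}=0$. To show that $\delta_r=0$, take any $(k,x;\tilde k,\tilde x)\in\mathcal P_r$.

\medskip\noindent\textbf{Step 1: Entry.} \emph{The quadruple $(k,\In_u(k,x,y);\tilde k,\In_v(\tilde k,\tilde x,y))$ lies in $\mathcal P_r$.}

The rank cannot fall, because $\In_u(k,x,y)\geq x$. So it suffices to show that $\In_v(\tilde k,\tilde x,y)\leq\In_u(k,x,y)$. If $x>0$, this follows from $\max\{\tilde x,1\}\leq x$. If $x=0$, then $\tilde x=0$ and $r\leq2\tilde k$. The entrants' comparison $(1,\tilde k;1,k)$ has rank $2\tilde k+1>r$, so $v_E(1,\tilde k,y)\leq u_E(1,k,y)$. Assumption \ref{as:entry} gives $\varphi(\tilde k,y)\geq\varphi(k,y)$. Hence $\In_v(\tilde k,0,y)=1$ implies $\In_u(k,0,y)=1$.

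\medskip\noindent\textbf{Step 2: Exit.} \emph{With $x^*=\Out_u(k,x,y)$ and $\tilde x^*=\Out_v(\tilde k,\tilde x,y)$, the quadruple $(k,x^*;\tilde k,\tilde x^*)$ lies in $\mathcal P_r$.}

If $x^*=x$, this follows from $\tilde x^*\leq\tilde x$. Otherwise $x^*=0<x<k\leq\tilde k$ and $u_E(x,k,y)\leq0$. The rank is then $2\tilde k$ both before and after exit, so it suffices to show that $\tilde x^*=0$. This is clear if $\tilde x=0$. If $\tilde x>0$, the rivals' comparison $(\tilde x,\tilde k;x,k)$ has rank $2\tilde k+1>r$. So $v_E(\tilde x,\tilde k,y)\leq u_E(x,k,y)\leq0$. As $0<\tilde x<\tilde k$, this gives $\tilde x^*=0$.

\medskip\noindent\textbf{Step 3: Technological progress.} \emph{For all $c$,}
\begin{equation}\label{eq:step3}
u_S(k,x,c)\leq v_S(\tilde k,\tilde x,c)+\beta\delta_r.
\end{equation}

Draw $K'$ and $\tilde K'$ from rows $k$ and $\tilde k$ of $\Pi$ by evaluating both quantile functions at one uniform random variable. Draw $X'$ and $\tilde X'$ from rows $x$ and $\tilde x$ in the same way with a second uniform, letting type $0$ stay at $0$. Take the two uniforms and $Y'$ to be independent. Assumption \ref{as:order} gives $K'\leq\tilde K'$ and $X'\geq\tilde X'$. Assumption \ref{as:regress} gives $\tilde K'\geq\tilde k$ and $X'\geq x$. So $(K',X';\tilde K',\tilde X')\in\mathcal P_r$. Assumption \ref{as:profit} then gives $\pi(K',X',Y')\leq\pi(\tilde K',\tilde X',Y')$, and Step 1 gives
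\[
u_E\bigl(K',\In_u(K',X',Y'),Y'\bigr)\leq v_E\bigl(\tilde K',\In_v(\tilde K',\tilde X',Y'),Y'\bigr)+\delta_r
\]
with probability one. Add these inequalities, take expectations, and use \eqref{eq:R1}.

\medskip\noindent\textbf{Step 4: Discounting.} The rank does not depend on a comparison's last entry. By Step 2, both $(k,x^*;\tilde k,\tilde x^*)$ and $(k,x^*;\tilde k,0)$ therefore lie in $\mathcal P_r$. Applying \eqref{eq:step3} to each, between the two bounds of \eqref{eq:R2}, gives
\begin{align*}
u_E(k,x,y)&\leq[u_S(k,x^*,c)-\kappa(y)]^+\\
&\leq\bigl[\min\{v_S(\tilde k,\tilde x^*,c),v_S(\tilde k,0,c)\}-\kappa(y)\bigr]^++\beta\delta_r\;\leq\; v_E(\tilde k,\tilde x,y)+\beta\delta_r.
\end{align*}
The same holds with $u$ and $v$ exchanged. So $\delta_r\leq\beta\delta_r$, and $\delta_r=0$.

\medskip
By induction, $\delta_r=0$ for every $r$. This and \eqref{eq:step3} give the lemma's two inequalities. For the equalities, set $(\tilde k,\tilde x)=(k,x)$ and exchange $u$ and $v$.
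\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:regular}]
Let $l\leq h$ and suppose that $a_S(l,h,y)=1$. Then $a_S(h,l,y)=1$, trivially if $l=h$ and by naturality if $l<h$. By \eqref{eq:vE}, a firm with a positive post-entry value survives for sure. So, for $l\leq h$,
\begin{equation}\label{eq:positive}
v_E(l,h,y)>0\quad\text{implies}\quad a_S(l,h,y)=1\text{ and }v_E(l,h,y)=v_S(l,h,c)-\kappa(y).
\end{equation}

Now let $y$ be tie-free. If $l<h$ and $a_S(l,h,y)>0$, then naturality gives $g(l,h,y)=v_S(l,h,c)-\kappa(y)$. This gain is nonzero, and it is nonnegative by \eqref{eq:vE}. So $v_E(l,h,y)>0$. With \eqref{eq:positive}, this proves the first rule in \eqref{eq:rules}.

If $v_E(1,h,y)$ equaled the positive number $\varphi(h,y)$, then \eqref{eq:positive} would give the tie $v_S(1,h,c)=\kappa(y)+\varphi(h,y)$. So the entrant is not indifferent, and \eqref{eq:aE} gives the second rule in \eqref{eq:rules}. Because $Y'$ is tie-free with probability one, this rule turns \eqref{eq:vS} into \eqref{eq:R1}.

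Finally, consider \eqref{eq:R2}. If $x<k$, the first rule in \eqref{eq:rules} (or the convention $a_S(0,k,y)=0$) gives $v_E(k,x,y)=[v_S(k,x^*,c)-\kappa(y)]^+$, which satisfies both bounds. If $x\geq k$, then $x^*=x$. The lower bound follows from \eqref{eq:g} and \eqref{eq:vE}, and the upper bound follows from \eqref{eq:positive}.
\end{proof}

\end{document}
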